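# A Short Proof of the Clique Cover Formula for Informativeness in Signalling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deori and Kulkarni studied a game on a finite alphabet in which a sender commits to a deterministic encoding, and a receiver, who sees the signal without noise, decodes as many symbols correctly as it can. The sender judges an encoding, symbol by symbol, by the least favourable best response. Their main theorem identifies the equilibrium partitions with the vertex clique covers of a graph, so that the least number of symbols recovered in equilibrium is the vertex clique cover number. We prove this theorem from the definitions with one double count and no auxiliary lemmas. The proof needs only two signals to be available, where the original needs one for each symbol. It shows that, with at least two signals, an equilibrium exists exactly when the number of signals is at least the clique cover number. We also verify, without case analysis, their three-symbol example with no equilibrium in behavioral strategies.

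## 1. Introduction

A party with private information can influence another party's decision by choosing which situations to report alike. When the two have different aims, one would like to know how much is disclosed nonetheless. Deori and Kulkarni [1] answered this for a receiver who wants to identify as many source symbols as possible. They call the least number identified in a deterministic Stackelberg equilibrium the *informativeness* of the sender. They show that it is the vertex clique cover number of a graph read off from the sender's utility [1, Theorem 4.1]. The purpose of this paper is to give a simpler proof.

### 1.1 Main findings

The receiver's payoff is defined as a number of *symbols*, but its decisions are made at *signals*. Our proof starts by rewriting that payoff as a number of signals. The receiver's problem then splits into one trivial choice per signal, and the sender's equilibrium condition becomes the definition of a clique. This gives both parts of the theorem of [1], for every alphabet size and every utility function (Theorem 3.1).

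The proof makes no use of one-to-one encodings. It therefore also covers signal alphabets smaller than the source alphabet, provided they have at least two elements. The equilibrium strategies are then the proper colourings of the complementary graph, with the signals as colours.

The longest proof in [1] shows that a certain three-symbol game has no equilibrium in behavioral strategies. It classifies the sender's strategies by their supports. We replace the classification with a single change to the receiver's guess (Theorem 5.1).

### 1.2 Related work

Strategic information transmission goes back to Crawford and Sobel [4], and commitment by the sender is the subject of Bayesian persuasion [5]. Vora and Kulkarni [3] studied exact recovery with the receiver as leader. The model used here, the graph, the clique cover theorem and the behavioral example are all due to [1]. The sequel [2] restates the theorem and develops a linear programming counterpart for randomized strategies. We know of no earlier proof other than that of [1], and we compare the two in Section 3.2.

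Our tools are standard. The double count is the identity $\operatorname{tr}(AB)=\operatorname{tr}(BA)$ for the matrices of two maps. Optimizing one signal at a time is the usual derivation of maximum likelihood decoding, and it is used for the randomized model in [2, eq. (2)]. Encoders appear as graph colourings in Witsenhausen's work on zero-error coding [6]. There is also a parallel with coalition formation. Formula (4) below values a group by its worst member, much as in [7], and partitions into cliques of mutual friends arise for a similar reason in [8, Lemma 1].

Section 2 gives the definitions and Section 3 the proof. Section 4 records some consequences, Section 5 treats behavioral strategies, and Section 6 concludes.

## 2. Problem formulation and background

### 2.1 The game

Let $\mathcal X$ be a set of $q\ge1$ source symbols and $\mathcal Y$ a set of $m$ signals. We assume
$$m\ge\min\{2,q\}. \tag{1}$$
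The model of [1] is the case $\mathcal Y=\mathcal X$.

The sender commits to a map $s:\mathcal X\to\mathcal Y$, and the receiver replies with a map $g:\mathcal Y\to\mathcal X$. The sender earns $\mathscr U(x',x)\in\mathbb R$ when $x$ is decoded as $x'$. The receiver maximizes the size of the set of recovered symbols,
$$\mathcal D(g,s)=\{x\in\mathcal X: g(s(x))=x\}.$$
Write $\mathscr B_R(s)$ for the set of maximizers $g$, the *best responses*. The sender's *worst case utility* at $x$ is
$$W(s,x)=\min_{g\in\mathscr B_R(s)}\mathscr U(g(s(x)),x).$$

**Definition 2.1** (Stackelberg equilibrium). The map $s$ is a *Stackelberg equilibrium (S.E.) strategy* if
$$W(s,x)=\max_{t:\mathcal X\to\mathcal Y}W(t,x)\qquad\text{for every }x\in\mathcal X. \tag{2}$$

**Definition 2.2** (Informativeness). When a S.E. strategy exists, $\mathcal I(\mathscr U)$ is the minimum of $|\mathcal D(g,s)|$ over S.E. strategies $s$ and $g\in\mathscr B_R(s)$.

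The nonempty sets $s^{-1}(y)$ partition $\mathcal X$. We denote this partition by $\mathcal P(s)$. In [1] it is called the receiver dilemma set.

### 2.2 The graph

**Definition 2.3** (Strong sender graph). The graph $G_F$ has vertex set $\mathcal X$. Distinct $x,x'$ are adjacent when
$$\mathscr U(x',x)\ge\mathscr U(x,x)\quad\text{and}\quad\mathscr U(x,x')\ge\mathscr U(x',x').$$

A *vertex clique cover* is a partition of $\mathcal X$ into cliques, where singletons count as cliques. The least number of parts in such a cover is the *vertex clique cover number* $\theta_v(G_F)$.

## 3. Stackelberg equilibria and informativeness

### 3.1 The characterization

**Theorem 3.1** (Equilibria are clique covers). *Assume (1), and let $\mathscr U$ be any utility function.*

1. *A map $s$ is a S.E. strategy if and only if $\mathcal P(s)$ is a vertex clique cover of $G_F$. Every vertex clique cover with at most $m$ parts arises in this way.*
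2. *A S.E. strategy exists if and only if $m\ge\theta_v(G_F)$, and then $\mathcal I(\mathscr U)=\theta_v(G_F)$.*

When $\mathcal Y=\mathcal X$, all the conditions on $m$ hold automatically, and we obtain [1, Theorem 4.1] in full.

*Proof.* Count the pairs $(x,y)$ with $s(x)=y$ and $g(y)=x$, first by $x$ and then by $y$:
$$|\mathcal D(g,s)|=\bigl|\{y\in\mathcal Y: g(y)\in s^{-1}(y)\}\bigr|. \tag{3}$$
The values $g(y)$ are chosen independently. So the best responses are exactly the maps that send each used signal $y$ to an arbitrary element of $s^{-1}(y)$. They recover $|\mathcal P(s)|$ symbols, and
$$W(s,x)=\min\{\mathscr U(x',x): s(x')=s(x)\}. \tag{4}$$

For fixed $x$, this minimum is at most $\mathscr U(x,x)$. Equality holds if $x$ has a signal to itself, which (1) permits. Thus the right side of (2) is $\mathscr U(x,x)$, and (2) is equivalent to
$$\mathscr U(x',x)\ge\mathscr U(x,x)\quad\text{whenever } s(x')=s(x).$$
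Read in both orders for each pair, this says precisely that the parts of $\mathcal P(s)$ are cliques.

Finally, a partition has the form $\mathcal P(s)$ exactly when its parts can be given distinct signals, that is, when it has at most $m$ parts. This proves part 1, and minimizing $|\mathcal P(s)|$ gives part 2. ∎

### 3.2 Comparison with the original proof

The proof in [1] is also elementary. It passes through four results: Lemma 3.1, Proposition 3.2, Theorem 3.3 and Theorem 4.1. The description of the best responses, formula (4) and the bound $W(s,x)\le\mathscr U(x,x)$ all appear there, and we claim no novelty for them. The simplification consists of three changes.

- **An identity replaces the extremal argument.** In [1], the receiver's payoff is bounded above, a strategy attaining the bound is constructed, and two arguments by contradiction exclude other maximizers. Identity (3) gives the payoff of every $g$, so the maximum and all the maximizers can be read off together.
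- **No equilibrium has to be found first.** In [1], a one-to-one strategy is used to attain $\mathscr U(x,x)$ at all symbols simultaneously. Since (2) is a separate condition at each $x$, it suffices to isolate one symbol at a time. This is why two signals are enough, and why the proof remains valid when no equilibrium exists.
- **The converses need no separate proofs.** Once both sides of (2) are evaluated, the equilibrium condition is the clique condition. This one equivalence replaces the forward and backward arguments in each of Theorems 3.3 and 4.1 of [1].

## 4. Information revealed in equilibrium

### 4.1 Equilibria as colourings

A clique of $G_F$ is an independent set of its complement $\overline{G_F}$. Part 1 of Theorem 3.1 can therefore be restated as follows.

**Corollary 4.1** (Number of equilibria). *Under (1), the S.E. strategies are the proper colourings of $\overline{G_F}$ with colour set $\mathcal Y$. Their number is the chromatic polynomial of $\overline{G_F}$ evaluated at $m$.*

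*Example 4.1.* Let $\mathcal X=\{0,1,2\}$, with arithmetic modulo 3, and let
$$\mathscr U(x-1,x)=1,\qquad\mathscr U(x,x)=0,\qquad\mathscr U(x+1,x)=-1. \tag{5}$$
This is the utility $\mathscr U_3$ of [1]. Every pair of distinct symbols has the form $\{x,x+1\}$, so $G_F$ has no edges. For $m\ge2$ there are therefore $m(m-1)(m-2)$ S.E. strategies: six with three signals and none with two. With one signal, the sender's only strategy is trivially a S.E. strategy, although $\mathcal X$ is not a clique. Hence assumption (1) cannot be dropped. □

### 4.2 Pooling and separating equilibria

An equilibrium is *pooling* if $s$ is constant, *separating* if $s$ is one-to-one, and *semi-separating* otherwise.

**Corollary 4.2** (Possible numbers of recovered symbols). *Let $\mathcal Y=\mathcal X$. The numbers of symbols recovered in equilibria are exactly the integers from $\theta_v(G_F)$ to $q$.*

*Proof.* By Theorem 3.1 and (3), these numbers are the sizes of the vertex clique covers. Start with a smallest cover and split off one vertex at a time until only singletons remain. ∎

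For $\mathcal Y=\mathcal X$ this recovers the classification in [1, Theorem 4.2]. A separating equilibrium always exists, and there is no other kind exactly when $\mathcal I(\mathscr U)=q$. A pooling equilibrium exists exactly when $\mathcal I(\mathscr U)=1$. A semi-separating one exists exactly when $\mathcal I(\mathscr U)<q$ and $q\ge3$. The condition $q\ge3$ is not stated in [1], but it is needed, since every map on two symbols is constant or one-to-one.

## 5. Behavioral strategies

Now let $\mathcal Y=\mathcal X$, and let the source $X$ have a prior distribution. The sender chooses conditional probabilities $\pi(y|x)$ for the signal, and the receiver chooses conditional probabilities $\sigma(x'|y)$ for its guess $\widehat X$. As in [1], a symbol $x$ is *recovered* if $\mathbb P(\widehat X=x\mid X=x)=1$, and a best response recovers as many symbols as possible. Let $V(\pi)$ be the minimum of $\mathbb E\,\mathscr U(\widehat X,X)$ over the best responses to $\pi$. A S.E. strategy is a maximizer of $V$.

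The next result is [1, Theorem 2.1], with the same example. The near-optimal strategies and the payoffs $0$ and $\pm1/3$ below also occur in [1]. Our change is to work with the receiver's guess, which makes it unnecessary to classify the supports of $\pi$.

**Theorem 5.1** (An equilibrium need not exist). *With $\mathcal X=\mathcal Y=\{0,1,2\}$, the uniform prior and the utility (5), there is no S.E. in behavioral strategies.*

*Proof.* Fix $0<\varepsilon<1$. Let symbols $0$ and $2$ send signals $0$ and $2$ respectively. Let symbol $1$ send signal $0$ with probability $1-\varepsilon$ and signal $2$ otherwise. Recovering $1$ would forfeit both other symbols, so every best response has $\sigma(0|0)=\sigma(2|2)=1$. The sender earns $(1-2\varepsilon)/3$. Hence a maximizer $\pi$ of $V$ would satisfy $V(\pi)\ge1/3$.

Suppose that $V(\pi)\ge1/3$, and let $\sigma$ be a best response. A constant guess recovers one symbol and pays the sender $0$, so it is not a best response. Thus $\sigma$ recovers at least two symbols, which we may write as $k-1$ and $k+1$. Both contribute $0$ to the sender's payoff. A payoff of at least $1/3$ then forces $k$ to be decoded as $k-1$ with probability one.

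Modify $\sigma$ to announce $k$ whenever it would have announced $k-1$. The new strategy recovers $k$ and $k+1$, as many symbols as $\sigma$ does, so it is also a best response. It decodes $k-1$ as $k$ and therefore pays the sender $-1/3$. This contradicts $V(\pi)\ge1/3$. ∎

## 6. Conclusion

The clique cover theorem of Deori and Kulkarni follows from counting the receiver's successes by signal and isolating one source symbol at a time. The same argument gives $\theta_v(G_F)$ a second meaning in the deterministic game: among signal alphabets with at least two elements, it is the threshold size for an equilibrium to exist.

## References

[1] R. Deori and A. A. Kulkarni, Information revelation through signalling, arXiv:2202.10145, 2022.

[2] R. Deori and A. A. Kulkarni, Informativeness and trust in Bayesian persuasion, arXiv:2408.13822, 2024.

[3] A. S. Vora and A. A. Kulkarni, Shannon meets Myerson: Information extraction from a strategic sender, arXiv:2006.10641, 2020.

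[4] V. P. Crawford and J. Sobel, Strategic information transmission, *Econometrica* 50 (1982), 1431–1451.

[5] E. Kamenica and M. Gentzkow, Bayesian persuasion, *American Economic Review* 101 (2011), 2590–2615.

[6] H. S. Witsenhausen, The zero-error side information problem and chromatic numbers, *IEEE Transactions on Information Theory* 22 (1976), 592–593.

[7] H. Aziz, P. Harrenstein and E. Pyrga, Individual-based stability in hedonic games depending on the best or worst players, arXiv:1105.1824, 2011.

[8] E. Elkind, M. Flammini and G. Varricchio, Maximizing the egalitarian welfare in friends and enemies games, arXiv:2512.20261, 2025.
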